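# The Cost of Unknown Change Points in Batched Episodic Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) in a non-stationary environment often detects the change points first and learns a policy afterwards. Wang, Shi and Wu (2023) developed a test for the first step and asked what can be guaranteed for the second. We answer this for tabular episodic problems in which a policy is sought for the whole horizon $T$. The transition function changes at no more than $K$ unknown steps, at least $\ell$ apart and shared by all episodes. Data are collected in $B$ batches. Fix $K\ge1$, an accuracy below $1/4$, at least $K+2$ states and at least two actions. For $\ell\le T/(8K)$, the minimax number of trajectories is
$$T^{K/B}+\mathbb I(K\ge2)\,T/\ell$$
up to a power of $\log T$. In particular, offline data gathered without knowledge of the change points must contain order $T^K$ trajectories in the worst case, even with four states. Yet when $\ell$ is proportional to $T$, polylogarithmically many offline trajectories suffice to test stationarity, and also to learn a policy if the change points are given. The upper bounds tolerate inverse-polylogarithmic multiplicative deviations from homogeneity across times and subjects.

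## 1. Introduction

How much data episodic RL needs depends on whether the dynamics vary within an episode. Fix the numbers of states and actions and the accuracy of the average reward. If the transition function is the same at every step, the number of trajectories needed does not grow with the horizon $T$ (Li et al., 2021). If it can differ at every step, a fully adaptive learner needs order $T$ trajectories, up to logarithms (Domingues et al., 2021; Zhang et al., 2024). Piecewise stationary environments lie between these cases.

**Motivations** In a mobile health trial, the effect of an intervention may shift at a few stages of follow-up that are common to all participants. Wang et al. (2023) proposed a doubly robust test to detect such changes. In their experiments, policies learned after detection performed almost as well as those of an oracle that knew the change points.

Their discussion compares this approach with episodic methods that treat every time step separately (Jin et al., 2018; 2021). It argues that detection saves data when the dynamics are piecewise constant. It leaves two questions open: a guarantee for policy learning after detection, and robustness to deviations from homogeneity.

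We study both questions for the objective of those episodic methods, a policy for a new subject over the whole horizon. Each of the $N$ trajectories passes a change point only once, so a long horizon need not help to locate it. Moreover, the learner may have to know one change point before it can collect any information about the next.

**Related work** Horizon dependence in stationary Markov decision processes (MDPs) was studied by Wang et al. (2020), Li et al. (2021), Zhang et al. (2022a) and Zhou et al. (2026). These results do not allow changes within an episode. The lower bound of Domingues et al. (2021) hides one favorable time step, and our term $T/\ell$ is a direct variant of it. Xiao et al. (2022) showed that passive data collection can be exponentially costly as the state space and horizon grow. Zhang et al. (2022b) showed that the number of batches must grow almost linearly in $T$ when every step has its own dynamics. Neither gives a rate in $T$ for a fixed number of states and changes.

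Li et al. (2022) test stationarity of the optimal Q-function and learn from the latest stationary segment. Hong et al. (2021) use a change point detector for offline contextual bandits. Gerogiannis et al. (2026) study dynamic regret under piecewise stationarity, and Schlisselberg et al. (2026) allow a few adversarial steps in each episode. To our knowledge, the trade-off between horizon, change points and batches has not been determined before.

One of our tools comes from complexity theory. The coin theorem of Brody & Verbin (2010), sharpened by Steinberger (2013) and Cohen et al. (2014), says that a narrow branching program is insensitive to a small bias in its input. Lemma 3.1 is a version for arbitrary transition probabilities, and its proof adapts their random restriction method.

**Our contributions** For fixed $K$, accuracy and numbers of states and actions, we prove an upper bound of $T^{K/B}+\mathbb I(K\ge2)T/\ell$ times a power of $\log T$. It needs no mixing condition and no minimum size of the changes. We prove a matching lower bound for accuracy below $1/4$, $\ell\le T/(8K)$, at least two actions and at least $K+2$ states. Four states suffice in the offline case $B=1$.

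For changes separated by a constant fraction of the horizon, both testing and oracle learning are polylogarithmic with one batch. Learning with unknown change points becomes polylogarithmic only with order $\log T/\log\log T$ batches. Thus no test, however powerful, yields a general oracle guarantee for this objective with a bounded number of policy updates.

## 2. Preliminaries

### 2.1. Data and Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, and let $T\ge3$. A *model* is a sequence $M=(p_0,\dots,p_{T-1})$ of transition kernels. A trajectory starts at a fixed state $S_0$ and moves by $S_{t+1}\sim p_t(\cdot\mid S_t,A_t)$. Following Wang et al. (2023), we treat the reward as part of the next state, so it is a known function $r:\mathcal S\to[0,1]$. The value of a policy $\pi$ is
$$J_M(\pi)=\frac1T\sum_{t=1}^T\mathbb E_{M,\pi}\,r(S_t).$$
A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the maximum. A deterministic Markov policy attains the maximum (Puterman, 1994).

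A *change point* is a time $t$ with $p_t\ne p_{t-1}$. Let $\mathcal M(K,\ell)$ be the class of models with at most $K$ change points, any two of which are at least $\ell$ apart. Throughout, $K,\ell\ge1$ are integers known to the learner and $\epsilon\in(0,1/4)$.

The learner collects at most $N$ trajectories in at most $B$ batches. Before each batch, it uses the earlier batches to choose the batch size and a behavior policy for each trajectory. These policies may be randomized and may depend on the history of their own trajectory. After the last batch it outputs a policy. The case $B=1$ covers offline data from any behavior policy chosen without knowledge of the model.

Let $N^*$ be the least $N$ such that, for every reward function, some learner outputs an $\epsilon$-optimal policy with probability at least $2/3$ on every model in $\mathcal M(K,\ell)$. Put
$$\Phi=T^{K/B}+\mathbb I(K\ge2)\,T/\ell.$$
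The letter $C$ denotes constants that depend only on $|\mathcal S|$, $|\mathcal A|$ and $K$.

For a policy $\pi$ and a tuple of times $\mathbf t=(t_1,\dots,t_m)$, let $\mathcal L_M(\pi,\mathbf t)$ be the law of $(S_{t_1},\dots,S_{t_m})$. Define the pseudometric
$$d_m^u(M,M')=\max_{\pi,\mathbf t}\ d_{TV}\{\mathcal L_M(\pi,\mathbf t),\mathcal L_{M'}(\pi,\mathbf t)\}.$$
The maximum is over deterministic Markov policies and $\mathbf t\in\{0,\dots,u\}^m$. For every such policy, $|J_M(\pi)-J_{M'}(\pi)|\le d_1^T(M,M')$.

### 2.2. A Naive Plug-in Policy

The natural approach estimates the change points, pools the data between them, and plans in the fitted model. It can fail even when the kernels are estimated perfectly. A rewarding route may use one transition that exists only before a change, immediately followed by one that exists only after it. An error of one step in the change point then loses the reward.

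A second approach tries the optimal policy of every model in a fine net, as constructed by Wang et al. (2020). The usual net resolves probabilities to an inverse power of $T$. Its size contributes a power of $T$ that grows with $|\mathcal S|$ and $|\mathcal A|$. We begin by removing this cost.

## 3. Method

### 3.1. A Small Dictionary of Kernels

**Lemma 3.1** (Perturbation)**.** *Let $\delta\in(0,1/2)$, $\Lambda=\log(2T/\delta)$ and $n\le T$. Let $P_t,P_t'$, $1\le t\le n$, be $w\times w$ stochastic matrices with $e^{-\beta}P_t\le P_t'\le e^\beta P_t$ entrywise. Then corresponding rows of $P_1\cdots P_n$ and $P_1'\cdots P_n'$ differ in total variation by at most*
$$(384w\Lambda)^{w-1}\beta+3w\delta.$$

From now on, set
$$m=K+2,\quad \zeta=\frac{\epsilon}{7\cdot16^{K+1}},\quad\delta=\frac{\zeta}{24m|\mathcal S|},\quad\beta=\frac{\zeta}{8m(384|\mathcal S|\Lambda)^{|\mathcal S|-1}}.\tag{1}$$
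Note that $\beta\ge(\epsilon^{-1}\log T)^{-C}$.

**Lemma 3.2** (Dictionary)**.**

*(a) If the kernels of $M$ and $M'$ agree entrywise up to factors $e^{\pm\beta}$, then $d_m^T(M,M')\le\zeta/4$.*

*(b) There is a set $\mathcal K$ of at most $(\epsilon^{-1}\log T)^C$ kernels, and a map that rounds every kernel to a member of $\mathcal K$, such that rounding all kernels of a model moves it by at most $\zeta/2$ in $d_m^T$.*

We can therefore afford to try every choice of rounded kernels in parallel, together with every choice of segment lengths up to a factor of two. Only the exact change points require a search.

### 3.2. Test Statistic

To *run* a policy $\pi$ is to collect $n_0$ trajectories from it, with $n_0$ given in Equation 7. Each policy is run at most once, and its sample is reused whenever it is requested again. Let $\widehat{\mathcal L}(\pi,\mathbf t)$ be the empirical law. All ties below are broken by a fixed rule.

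Stage $j$ of the search has a working model $G$ and a candidate kernel $Q$. Let $G^a$ agree with $G$ at times $t<a$ and use $Q$ at times $t\ge a$. Define
$$m_j=K+1-j,\qquad\eta_j=16^{j+1}\zeta,\qquad\psi(a,g)=d^g_{m_j}(G,G^a)\quad(0\le a\le g\le T).$$
Thus $\psi(a,g)$ measures how visible a switch to $Q$ at time $a$ would be by time $g$. It can be computed without data. Let $g^+$ be the least $u\in[g,T]$ with $\psi(g,u)\ge\eta_j$, if there is one.

The *query at $g$* asks whether the switch has happened by time $g$. If $\psi(a,g)<\eta_j$ for all $a\le g$, the query is unflagged. Otherwise, take the largest $a\le g$ with $\psi(a,g)\ge\eta_j$. Let $(\pi,\mathbf t)$ attain the maximum defining $\psi(a,g)$, and let $\mathbf t'$ be $\mathbf t$ with the time $a$ appended. Run $\pi$, and *flag* the query if
$$d_{TV}\{\widehat{\mathcal L}(\pi,\mathbf t'),\mathcal L_G(\pi,\mathbf t')\}>\eta_j/4.\tag{2}$$
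Appending $a$ prevents a switch well before $a$ from masking itself by altering the law of $S_a$.

### 3.3. Searching in Batches

Let $h=\lceil\log_2T\rceil$. A *guess* consists of:

- a number of changes $k\le K$ and kernels $Q_0,\dots,Q_k\in\mathcal K$;
- integer scales $l_1,\dots,l_{k-1}\in[\lfloor\log_2\ell\rfloor,h-1]$, with $l_k=h$;
- a set $E\subseteq\{1,\dots,k\}$ of changes worth locating.

**Algorithm 1** Search for one guess

1. Let $G$ use $Q_0$ at all times.
2. For $j\in E$ in increasing order, with candidate kernel $Q=Q_j$:
   - *Range.* If $j-1\in E$, set $L=\sigma_{j-1}$ and $\lambda_j=l_{j-1}+1$. Otherwise set $L=0$ and $\lambda_j=h$. Let $U=\min(T,L+2^{\lambda_j})$.
   - *Scan.* The grid consists of $U$ and the points $L+i2^{l_j}$ in $[L,U]$. Query every grid point $g$, and also $g^+$ if it exists and is at most $U$.
   - *Bisect.* If nothing is flagged, set $\sigma_j=U$. If $L$ is flagged, set $\sigma_j=L$. Otherwise bisect between the first flagged point and the scanned point before it, to find an unflagged $\sigma_j$ with $\sigma_j+1$ flagged.
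   - *Update.* Replace $G$ by $G^{\sigma_j}$.
3. Run an optimal deterministic Markov policy of $G$.

Algorithm 1 is a decision tree. We divide its levels into at most $B$ consecutive groups. A batch runs every policy that could be requested in the current group, whatever the answers within that group. We do this for all guesses simultaneously. Among all policies that were run, we output the one with the largest empirical average reward.

A scan is kept within one batch, so it can leave part of the previous batch unused. This does not affect the exponent, because a short segment is expensive to find but makes the next change correspondingly cheap to locate.

### 3.4. Theoretical Analysis

**Condition 3.3.** The model $M^*=(p_t^*)$ belongs to $\mathcal M(K,\ell)$.

**Condition 3.4.** Trajectory $i$ is generated by a model $(p_t^{(i)})$, fixed in advance, with $e^{-\beta}p_t^*\le p^{(i)}_t\le e^\beta p_t^*$ for all $t$. Here $\beta$ is given in Equation 1.

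Condition 3.4 includes the homogeneous case $p^{(i)}_t=p^*_t$. It also allows a different kernel for every subject and every time.

**Theorem 3.5** (Upper bound)**.** *Assume Conditions 3.3 and 3.4. For every $B\ge1$ and $\alpha\in(0,1)$, the procedure of Section 3.3 uses at most $B$ batches and at most*
$$\Phi\,(\epsilon^{-1}\log T)^C\log(e/\alpha)$$
*trajectories. With probability at least $1-\alpha$, its output is $\epsilon$-optimal for $M^*$.*

**Theorem 3.6** (Lower bound)**.** *Suppose $|\mathcal A|\ge2$ and $\ell\le T/(8K)$. Suppose also that either $|\mathcal S|\ge K+2$, or $B=1$ and $|\mathcal S|\ge4$. Then*
$$N^*\ge c_K(\Phi+\log T),$$
*where $c_K>0$ depends only on $K$. This holds for deterministic dynamics, even if the learner is told the number of changes and the kernel of every segment.*

Under the assumptions of Theorem 3.6, the two theorems determine $N^*$ up to a power of $\log T$ for every number of batches. The next result shows that the term $T^{K/B}$ comes neither from detecting non-stationarity nor from estimating the kernels.

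**Proposition 3.7** (Oracle and test)**.** *Assume Conditions 3.3 and 3.4, and let $n_1=(\epsilon^{-1}\log T)^C\log(e/\alpha)$. Each of the following is possible in one batch, with error probability at most $\alpha$.*

*(a) Given the change points, $n_1$ trajectories suffice to output an $\epsilon$-optimal policy.*

*(b) With $\{1+\mathbb I(K\ge2)T/\ell\}n_1$ trajectories, a test can accept when $M^*$ is stationary, and reject when no stationary model matches $J_{M^*}(\pi)$ to within $\epsilon$ for all deterministic Markov $\pi$.*

Three consequences hold under the assumptions of Theorem 3.6, with $K$, $|\mathcal S|$, $|\mathcal A|$ and $\epsilon$ fixed. First, with offline data each unknown change multiplies the cost by $T$, up to logarithms. Second, if $\ell$ is proportional to $T$, a polylogarithmic sample suffices exactly when $B=\Omega(\log T/\log\log T)$. Third, if $K\ge2$ and $\ell=1$, the exponent of $T$ is $\max(K/B,1)$. In that case $K$ batches are necessary and sufficient to match the exponent of a fully adaptive learner.

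## 4. Hard Instances

All three examples are deterministic, with actions *wait* and *go* and an absorbing state $z$ of zero reward. Extra actions duplicate *wait*, and extra states are unreachable. In the first two, kernel $P_j$ is used for $\tau_j\le t<\tau_{j+1}$, where $\tau_0=0$ and $\tau_{K+1}=T$.

### 4.1. A Timing Lock

The states are $x_0,\dots,x_K,z$. Trajectories start at $x_0$, and the reward is the indicator of $x_K$. Under $P_j$:

- *wait* at $x_i$ stays at $x_i$ for every $i\le j$;
- *go* at $x_j$ leads to $x_{j+1}$ if $j<K$;
- every other state-action pair leads to $z$.

To survive the move from $x_{j-1}$ to $x_j$, the agent must go at exactly time $\tau_j-1$. An early attempt reaches $x_j$ while that state is still fatal. A late attempt finds the route closed. Waiting reveals nothing.

### 4.2. A Lock with Four States

Take states $u_0,u_1,y,z$. Write $x_j=u_{j\bmod2}$ for $j<K$ and $x_K=y$, with start and reward as above. For $j<K$, under $P_j$, *wait* at $x_j$ stays there and *go* at $x_j$ leads to $x_{j+1}$. Under $P_K$, *wait* at $x_{K-1}$ or $x_K$ stays there. Every other pair leads to $z$.

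### 4.3. A Hidden Window

The states are $x,y,z$, the start is $x$, and $y$ is absorbing with reward one. Waiting at $x$ stays there with zero reward. Going leads to $y$ if $1+(i-1)\ell\le t\le i\ell$, and to $z$ otherwise. The index $i\le\lfloor T/(2\ell)\rfloor$ is unknown. This adapts the instance of Domingues et al. (2021).

## 5. Discussion

For whole-horizon policy learning in tabular problems, the benefit of piecewise stationarity depends on how often the behavior policy can be revised. With a bounded number of revisions, the worst-case gap to the oracle is polynomial in $T$.

Our results do not contradict the experiments of Wang et al. (2023), which deploy a policy for the latest segment. Our hard instances also have irreversible failures. The lower bound shows that an oracle guarantee for the whole horizon needs an assumption beyond piecewise constancy, such as fast mixing or coverage at every time step.

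Several questions remain. The power of $\log T$ in our upper bound is of order $K|\mathcal S|^3|\mathcal A|$, and we make no claim of computational efficiency. We have not determined the exponent when $B\ge2$ and $|\mathcal S|<K+2$. Finally, Condition 3.4 lets the kernels vary slightly across subjects, but does not allow large changes at subject-specific times.

## A. Proofs for Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We use induction on $w$. The case $w=1$ is trivial. Let $w\ge2$ and $b=w\beta$. We may assume $384b\Lambda\le1$, since otherwise the bound exceeds one. As $\Lambda>1$, this gives $b\le1/384$.

**Step 1: random maps.** Represent $P_t$ by a random map $f$ of the state space with law $\mu_t(f)=\prod_xP_t(x,f(x))$. Define $\mu_t'$ likewise. Then $|\mu_t'-\mu_t|\le2b\mu_t$.

Let $\kappa_t$ be the $\mu_t$-probability that $f$ is not injective. Given the values of $f$ away from $x$, at most one value of $f(x)$ makes $f$ injective. Hence $\kappa_t\ge1-P_t(x,y_x)$ for every $x$, where $y_x$ maximizes $P_t(x,\cdot)$. Since rows sum to one,
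$$\|P_t'(x,\cdot)-P_t(x,\cdot)\|_1\le2\sum_{y\ne y_x}|P'_t(x,y)-P_t(x,y)|\le4\beta\kappa_t.$$
Summing over $x$ gives $\|\mu_t'-\mu_t\|_1\le4b\kappa_t$.

**Step 2: a common part.** Let $\gamma_t$ be one half of the restriction of $\mu_t$ to non-injective maps. Its mass is $c_t=\kappa_t/2$. Write
$$\mu_t=\gamma_t+(1-c_t)\nu_t,\qquad\mu_t'=\gamma_t+(1-c_t)\nu_t'.$$
Because $(1-c_t)\nu_t\ge\mu_t/2$, Step 1 gives
$$|\nu_t'-\nu_t|\le4b\nu_t,\qquad\|\nu'_t-\nu_t\|_1\le16bc_t.$$
In particular, $\nu_t$ and $\nu'_t$ are probability laws with the same support. On it, $Z_t=|\log(\nu_t'/\nu_t)|$ satisfies $Z_t\le2|\nu'_t/\nu_t-1|\le8b$. Its mean is at most $48bc_t$ under either law. By convexity, under either law,
$$\mathbb E\,e^{Z_t/(8b)}\le1+6(e-1)c_t\le e^{11c_t}.\tag{3}$$

Now generate the two chains together. Independently, make each $t$ a *checkpoint* with probability $c_t$. At a checkpoint, both chains use the same map, drawn from $\gamma_t/c_t$. At other times they use independent maps from $\nu_t$ and $\nu_t'$.

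**Step 3: the gaps.** A *gap* is a maximal interval without checkpoints. For each starting time, the shortest interval from it with $\sum c_t>\Lambda$ has no checkpoint with probability at most $e^{-\Lambda}$. So every gap has $\sum c_t\le\Lambda$, except with probability at most $Te^{-\Lambda}\le\delta$. Condition on such a set of checkpoints and on their maps.

By Equation 3 and Markov's inequality, a given gap has $\sum Z_t>96b\Lambda$ with probability at most $e^{-\Lambda}$ in either chain. Condition each chain on this happening in no gap. This changes each law by at most $\delta$ in total variation, and the gaps stay independent. Within a gap, the likelihood ratio and the ratio of normalizing constants both lie in $[e^{-96b\Lambda},e^{96b\Lambda}]$. The two conditional laws therefore agree up to factors $e^{\pm\beta_1}$, where $\beta_1=192w\Lambda\beta$.

**Step 4: induction.** Just after a checkpoint, both chains lie in the image of its map, which has at most $w-1$ elements. Observe the chains only at their common start and just after each checkpoint. After relabeling, and adding identical unused rows, we get two chains on $w-1$ states whose transition matrices agree up to factors $e^{\pm\beta_1}$.

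The induction hypothesis applies up to the last checkpoint, and the final gap adds at most $\beta_1$. Including the three errors from Step 3, the distance is at most
$$(384w\Lambda)^{w-2}\beta_1+3(w-1)\delta+\beta_1+3\delta\le(384w\Lambda)^{w-1}\beta+3w\delta.\qquad\square$$

*Proof of Lemma 3.2.* (a) Under a deterministic Markov policy, the joint law at $m$ times is built from $m$ multi-step transition matrices. By Lemma 3.1 and Equation 1, the rows of each differ by at most $\zeta/(4m)$ between the two models. Replace these matrices one at a time.

(b) Let $\gamma=\zeta/(4|\mathcal S|T)$. In each row of a kernel, move the mass of all entries below $\gamma$ to a largest entry. This changes any trajectory law by at most $T|\mathcal S|\gamma=\zeta/4$.

Classify the resulting kernels by their support and by $\lfloor\beta^{-1}\log(1/p)\rfloor$ for each nonzero entry $p$. There are at most
$$\{2+\beta^{-1}\log(1/\gamma)\}^{|\mathcal S|^2|\mathcal A|}$$
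classes. Let $\mathcal K$ contain one kernel from each class. By (a), passing to these representatives costs at most another $\zeta/4$. $\square$

## B. Properties of the Query

Let $M^*$ have change points $\tau_1<\dots<\tau_k$, and set $\tau_0=0$ and $\tau_{k+1}=T$. Let $M$ be its rounding, which uses a kernel $Q_j\in\mathcal K$ on $[\tau_j,\tau_{j+1})$. Call the data *accurate* if
$$d_{TV}\{\widehat{\mathcal L}(\pi,\mathbf t),\mathcal L_M(\pi,\mathbf t)\}\le\zeta\tag{4}$$
for every policy that is run and every tuple of at most $m$ times. For $-1\le j\le k$, call $G$ *$j$-good* if
$$d^{\tau_{j+1}}_{m_j}(G,M)\le3\eta_j.$$
Every model is $(-1)$-good, since the initial state is fixed.

We use the following consequence of the Markov property. Suppose two models $F,F'$ have the same kernels on $[a,u)$, and a tuple of times at most $u$ contains $a$. Under a Markov policy, the later coordinates have the same conditional law in both models given the coordinates at times at most $a$. Deleting the later coordinates therefore leaves the total variation distance unchanged. If a tuple has a time after $a$, we can append $a$ and delete the later times without lengthening it. Hence, for every $n$,
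$$d_n^u(F,F')\le d_n^a(F,F').\tag{5}$$

**Lemma B.1.** *Let $0\le j\le k$. Suppose the data are accurate, $G$ is $(j-1)$-good and $Q=Q_j$. The following hold, where claims about a query apply whenever it is performed.*

*(i) A query at $g\le\tau_j$ is unflagged.*

*(ii) A query at $g\le\tau_{j+1}$ is flagged if $\psi(a,g)\ge\eta_j$ for some $a\in[\tau_j,g]$.*

*(iii) If $\psi(\tau_j,\tau_{j+1})<2\eta_j$, then $G$ is $j$-good.*

*(iv) If the query at $\sigma\in[\tau_j,\tau_{j+1}]$ is unflagged, then $G^\sigma$ is $j$-good.*

*(v) If $\psi(\tau_j,\tau_{j+1})\ge2\eta_j$ and $g\in[\tau_j,\tau_{j+1}]$, then either the query at $g$ is flagged, or $g^+\le\tau_{j+1}$ and the query at $g^+$ is flagged.*

*Proof.* (i) The query involves $m_j+1=m_{j-1}$ times, all at most $\tau_j$. So the statistic in Equation 2 is at most $3\eta_{j-1}+\zeta\le\eta_j/4$.

(ii) The time $a$ selected by the query is at least $\tau_j$, so $M$ and $G^a$ both use $Q_j$ on $[a,g)$. Let $\Delta$ denote total variation distance for the queried policy and tuple. Let $\Delta^-$ denote the distance for the coordinates at times at most $a$. Then
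$$\Delta(M,G^a)=\Delta^-(M,G^a)=\Delta^-(M,G)\le\Delta(M,G).$$
By the triangle inequality, $\eta_j\le\Delta(G,G^a)\le2\Delta(M,G)$. The statistic is therefore at least $\eta_j/2-\zeta>\eta_j/4$.

For the remaining parts, write $d=d^{\tau_{j+1}}_{m_j}$. For $g\in[\tau_j,\tau_{j+1}]$, Equation 5 gives
$$d(G^{\tau_j},M)\le3\eta_{j-1}\le\eta_j,\qquad d(G^g,G^{\tau_j})\le\psi(\tau_j,g).\tag{6}$$

(iii) Combine the first inequality with $d(G,G^{\tau_j})=\psi(\tau_j,\tau_{j+1})$.

(iv) By (ii), $\psi(\tau_j,\sigma)<\eta_j$. Now add the two inequalities in Equation 6 with $g=\sigma$.

(v) Passing through $G^g$ gives $\psi(\tau_j,\tau_{j+1})\le\psi(g,\tau_{j+1})+\psi(\tau_j,g)$. If the last term is at least $\eta_j$, apply (ii) at $g$. Otherwise $\psi(g,\tau_{j+1})\ge\eta_j$, so $g^+\le\tau_{j+1}$, and (ii) applies at $g^+$ with $a=g$. $\square$

## C. Proofs for Theorem 3.5 and Proposition 3.7

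*Proof of Theorem 3.5.*

**Step 1: the schedule.** Fix a guess. Say that a level of its decision tree has *size* $s$ if each of its nodes makes at most $2^s$ queries and has at most $2^s$ children.

The scan at stage $j$ makes at most $2\{2^{(\lambda_j-l_j)_+}+1\}$ queries. Its outcome is the first flagged point, or the fact that there is none. It is thus one level of size
$$s_j=(\lambda_j-l_j)_++3\le h-l_j+3.$$
Consecutive scanned points are at most $2^{\min(\lambda_j,l_j)}$ apart. After padding with empty nodes, bisection takes $\min(\lambda_j,l_j)$ levels of size one. The sizes at stage $j$ therefore sum to $\lambda_j+3$.

We claim that
$$\sum_{j\in E}(\lambda_j+3+s_j)\le6K+\sum_{j\in E}\lambda_j+\sum_{j\in E}(h-l_j)\le K(h+7).$$
For the second inequality, charge $\lambda_j$ to index $j$ and $h-l_j$ to index $j+1$. The latter charge is zero for $j=k$. If $j-1\in E$, index $j$ receives at most $(l_{j-1}+1)+(h-l_{j-1})=h+1$. Otherwise it receives at most $h$.

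Let $q$ be the largest of $\lceil K(h+7)/B\rceil$ and the numbers $s_j$. Pack the levels greedily, in order, into groups of total size at most $q$. A group that closes before a bisection level is full. A group that closes before scan $j$ has unused capacity less than $s_j$. If there were more than $B$ groups, adding the used and unused capacity of the first $B$ would give $Bq<K(h+7)$, a contradiction.

**Step 2: the sample size.** From the current node, one group contains at most $2^{q+1}$ possible queries. The last group leads to at most $2^q$ leaves, whose optimal policies are run in the same batch. If $E$ is empty, the single leaf is run in the first batch.

We have $2^{s_k}=8$, and $2^{s_j}\le32T/\ell$ for $j<k$. Also $2^{\lceil K(h+7)/B\rceil}\le2(256T)^{K/B}$. Hence $2^q\le C\Phi$. Each guess has at most $K(h+1)$ groups, and there are at most $(K+1)|\mathcal K|^{K+1}(2h)^K$ guesses. So the number of policies run is at most a deterministic number $W\le\Phi(\epsilon^{-1}\log T)^C$. Take
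$$n_0=\left\lceil8\zeta^{-2}\log\{2W(T+1)^m2^{|\mathcal S|^m}/\alpha\}\right\rceil.\tag{7}$$
Then $Wn_0$ satisfies the stated bound.

**Step 3: accuracy.** Given the earlier batches, the trajectories of a newly run policy are independent. Apply Hoeffding's inequality and a union bound over policies, tuples and events. With probability at least $1-\alpha$, every empirical law is within $\zeta/4$ of its conditional mean. By Condition 3.4 and Lemma 3.2, this mean is within $3\zeta/4$ of the law under $M$. So Equation 4 holds, and we work on this event.

**Step 4: one guess succeeds.** Use the true $k$, the kernels of $M$, and $l_j=\lfloor\log_2(\tau_{j+1}-\tau_j)\rfloor$ for $1\le j<k$. The initial working model is $0$-good.

We choose $E$ one index at a time. This is legitimate because samples are reused: guesses that differ only in $E\cap\{j,\dots,k\}$ have the same working model before stage $j$. We maintain that $G$ is $j$-good after stage $j$, and that $\sigma_j\in[\tau_j,\tau_{j+1}]$ whenever $j\in E$.

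If $\psi(\tau_j,\tau_{j+1})<2\eta_j$, leave $j$ out of $E$ and apply Lemma B.1(iii).

Otherwise put $j$ in $E$. Then $\tau_j\in[L,U]$. This is immediate if $j-1\notin E$. If $j-1\in E$, it follows from
$$\tau_{j-1}\le\sigma_{j-1}\le\tau_j<\tau_{j-1}+2^{l_{j-1}+1}.$$
Let $g$ be the first grid point with $g\ge\tau_j$. The grid spacing gives $g\le\tau_{j+1}$ when $j<k$, and this is automatic when $j=k$. By Lemma B.1(v), either some scanned point at most $\tau_{j+1}$ is flagged, or $U<g^+\le\tau_{j+1}$. In both cases $\sigma_j\le\tau_{j+1}$.

By Lemma B.1(i), $L$ is unflagged, so $\sigma_j$ is unflagged. Either $\sigma_j=U$ or $\sigma_j+1$ is flagged, and in both cases $\sigma_j\ge\tau_j$. Lemma B.1(iv) now shows that the updated model is $j$-good.

**Step 5: the output.** The final model of this guess satisfies $d_1^T(G,M)\le3\eta_K$. Its optimal policy, which is run, is therefore $6\eta_K$-optimal for $M$. By Equation 4, selecting the empirically best policy loses at most $2\zeta$. Passing from $M$ to $M^*$ loses at most $\zeta$. The total is $6\eta_K+3\zeta\le7\eta_K=\epsilon$. $\square$

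*Proof of Proposition 3.7.* In both parts, choose $n_0$ by Equation 7, with $W$ the number of policies run. The data are accurate with probability at least $1-\alpha$, as in Step 3.

(a) For every assignment of kernels in $\mathcal K$ to the known segments, run an optimal deterministic Markov policy. One assignment is $M$. Output the empirically best policy and apply Step 5.

(b) Use the grid consisting of $0$, $T$ and, if $K\ge2$, the multiples of $\ell$ between them. For every stationary $G$ with kernel in $\mathcal K$, every $Q\in\mathcal K$ and every $0\le j\le K$, query each grid point $g$ and each existing $g^+$. Accept if some $G$ has no flagged query.

If $M^*$ is stationary, then $G=M$ has no flagged query, by Equation 4. Conversely, suppose that $G$ has none. Every interval $[\tau_j,\tau_{j+1}]$ contains a grid point. Parts (v) and (iii) of Lemma B.1 then show, by induction from $j=0$, that $G$ is $k$-good. Hence $|J_G(\pi)-J_{M^*}(\pi)|\le3\eta_K+\zeta/2\le\epsilon$ for all deterministic Markov $\pi$. $\square$

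## D. Proof for Theorem 3.6

**Step 1: the family of locks.** Let $D=\lfloor T/(4K)\rfloor$. Since $T\ge8K$, we have $D\ge\max\{2,T/(8K)\}$. Let each $\tau_j$ range over
$$(j-1)(D+\ell)+\{1,\dots,D\}.$$
For either lock, this gives $D^K$ models in $\mathcal M(K,\ell)$. They share the same kernels, and all have $\tau_K\le T/2$.

Given a deterministic policy, feed it the fictitious history in which *wait* always stays and *go* always advances. For $j\le K$, let $g_j-1$ be the time of its $j$th *go*, with $g_j=\infty$ if there is none. Say that the policy *passes* if $(g_1,\dots,g_K)=(\tau_1,\dots,\tau_K)$.

The optimal value is $J^*=(T-\tau_K+1)/T\ge1/2+1/T$. A deterministic policy that does not pass has value at most $1/T$. A randomized policy is a mixture of deterministic ones. If it passes with probability at most $1/2$, it loses at least $(J^*-1/T)/2\ge1/4>\epsilon$. So any policy is $\epsilon$-optimal for at most one of the $D^K$ models.

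Consider a learner that succeeds with probability at least $2/3$ on each model. By averaging, we can fix its randomness, including that of its behavior policies, so that it succeeds on at least $2D^K/3$ models. Its output is a function of the data. These models must therefore produce at least $2D^K/3$ distinct data sets.

**Step 2: the timing lock.** Fix a deterministic policy, and let $j$ be the first index with $g_j\ne\tau_j$. If $g_j<\tau_j$, the trajectory enters $z$ at time $g_j+1$. If $g_j>\tau_j$, it enters $z$ at time $g_j$, or waits to the end when $g_j=\infty$. So the trajectory is determined by $j$ and the sign of $g_j-\tau_j$, or by the fact that the policy passes.

In the lexicographic order on $(\tau_1,\dots,\tau_K)$, these cases form at most $2K+1$ intervals. A batch of $n$ policies thus has at most $1+2Kn$ outcomes. Induction on $B$ and the arithmetic-geometric mean inequality bound the number of data sets by $(1+2KN/B)^B$, even with adaptive batch sizes. Therefore
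$$\tfrac23D^K\le(1+2KN/B)^B\le e^{2KN}.$$
The left side exceeds one, so $N\ge1$. It follows that
$$3KN\ge\tfrac23(8K)^{-K}T^{K/B},\qquad2KN\ge\log(\tfrac23D^K).$$
These give the terms $T^{K/B}$ and $\log T$ when $|\mathcal S|\ge K+2$.

**Step 3: four states.** Let $B=1$ and use the lock of Section 4.2. Fix $\mathbf v=(\tau_1,\dots,\tau_{K-1})$, and let $n_{\mathbf v}$ count the behavior policies with $(g_1,\dots,g_{K-1})=\mathbf v$. Every other policy is sent to $z$ by a transition at a time no later than $\tau_{K-1}$, so its trajectory does not depend on $\tau_K$. Each of the $n_{\mathbf v}$ policies reveals only the sign of $g_K-\tau_K$.

There are thus at most $2n_{\mathbf v}+1$ data sets for this $\mathbf v$. Summing over $\mathbf v$ gives $2D^K/3\le2N+D^{K-1}$. Since $D\ge2$, we get $N\ge D^K/12$. This proves the case $B=1$, where $\Phi+\log T\le3T^K$.

**Step 4: the hidden window.** Let $K\ge2$, so there are $I=\lfloor T/(2\ell)\rfloor\ge8$ windows in Section 4.3. Each model has two change points $\ell$ apart and optimal value at least $1/2$. An $\epsilon$-optimal policy must make its first *go* in the correct window with probability above $1/2$. So a policy is $\epsilon$-optimal for at most one window.

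Fix the learner's randomness as in Step 1, and run it on the model with no window. Its trajectories try at most $N$ windows. For every untried window, the data and the output are the same as in this run. The learner therefore succeeds on at most $N+1$ windows. Hence, for any number of batches,
$$N\ge2I/3-1\ge T/(8\ell).$$
Taking the largest of the bounds in Steps 2 and 4 completes the proof. $\square$
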